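\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{mathpartir}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Type}[1]{\mathsf{Type}_{#1}}
\newcommand{\WF}{\mathcal{WF}}
\newcommand{\Blk}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Obs}{\mathbb{O}}
\newcommand{\Elim}{\mathsf{Elim}}
\newcommand{\letin}[2]{\mathsf{let}\ #1\ \mathsf{in}\ #2}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ann}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\bx}[1]{\ulcorner #1\urcorner}
\newcommand{\con}[2]{#1\langle #2\rangle}
\newcommand{\sz}[1]{\lVert #1\rVert}
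\newcommand{\El}{\mathrm{El}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\Rl}[3]{\inferrule[#1]{#2}{#3}}

\title{A Simpler Set-Theoretic Consistency Proof for the Predicative
Calculus of Cumulative Inductive Constructions (pCuIC)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universes of Coq are cumulative: a type in $\Type{i}$ is also a type
in $\Type{i+1}$. The calculus pCuIC of Timany and Sozeau carries this
subtyping over to inductive types. It has an impredicative sort $\Prop$,
mutual inductive families in the predicative sorts, and eliminators. Its
authors derive its consistency from a model built in ZFC with infinitely
many inaccessible cardinals.

We give a simpler proof of soundness and consistency, from the same
hypothesis and for the same calculus, up to some slips in the printed
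rules. Our interpretation is total and uses neither rule sets nor closing
ordinals. The proof also covers non-uniform parameters, which the original
size argument excludes.
\end{abstract}

\section{Introduction}
We give a new proof of the theorem of \citet{TS17,TS18} that pCuIC has a
sound set-theoretic model and is therefore consistent. As in their work,
the metatheory is ZFC with an increasing sequence of inaccessible
cardinals, there are no inductive types in $\Prop$, and recursion is
expressed by eliminators.

We know of no other proof for the full calculus. \citet{TJ15} treat a
fragment by a syntactic translation, and \citet{SS27} obtain cumulative
inductive types in a different calculus, with explicit coercions. The
model of Timany and Sozeau extends that of \citet{LW11}, which builds on
\citet{Dyb91}, \citet{Wer97} and \citet{Acz99}. It is a partial function on
terms in context, defined by recursion on a size measure. An inductive
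block is the fixpoint of a rule set, and its eliminator is the fixpoint of
a second rule set. Transfinite inductions up to closing ordinals then show
that inductive types lie in the right universes, that subtyping is
inclusion, and that eliminators are total and single-valued. The first of
these facts is proved for uniform parameters only.

We keep three ingredients of that model: von Neumann universes, Aczel's
trace encoding of functions, and constructor values that omit their
parameters. The last is what makes cumulativity an inclusion. We replace
the rest.

\subsection{Contributions}
The proof rests on the following observations.
\begin{itemize}
\item An inductive type is the intersection of the small families closed
  under its constructors. So we only need \emph{one} small closed family,
  and the typing premise of the block yields one in $\omega$ steps
  (Lemma~\ref{lem:closed}). Non-uniform parameters and blocks that mix
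  universe levels need no extra argument. Cumulativity follows from
  minimality (Lemma~\ref{lem:cumul}).
\item The subtrees of a tree have smaller rank than the tree. So the
  computation rule of an eliminator can serve as its definition, and
  there is no totality or uniqueness to prove.
\item Every raw term now has a value under every valuation, as in the
  models of \citet{Acz99} and \citet{Bar10}. The size measure and all
  definedness conditions disappear. We mark the values of types and
  constructors, in the manner of universes \`a la Tarski, so that an
  application outside its domain is recognizable from its value.
\end{itemize}
\citet{Bar12} has already modeled W-types with large non-uniform
parameters, by coding the reachable parameters as paths.
Lemma~\ref{lem:closed} needs no such coding.

One step of our proof has no counterpart in the earlier one. The rule
\textsc{Iota} of pCuIC mentions two lists of parameters, that of the
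eliminator and that of the constructor. The original verification does
not distinguish them, but their equality has to be proved, and
Section~\ref{sec:params} proves it. A reader who takes the rule with a
single list, as in \citet{LW11}, can skip that section. It borrows from
\citet{CH19} and \citet{CCF26} the idea of inverting type formers in a
domain model that ignores universe levels. We need only an equality of
values, so we can do without their logical relations.

\paragraph{Notations.}
We write $\eqdef$ for definitions, $=$ for equality of sets, $\equiv$ for
identity of terms up to renaming of bound variables, and $\simeq$ for
judgemental equality. Arrows denote finite sequences, and commas
concatenate them.

\section{pCuIC}
We recall the calculus from \citet{TS17}.
\begin{align*}
s &::= \Prop \mid \Type{0} \mid \Type{1} \mid \cdots\\
t,u,A,B &::= x \mid s \mid \Pi x{:}A.\,B \mid \lambda x{:}A.\,t \mid t\,u
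  \mid \letin{x:=t:A}{u}\\
  &\qquad \mid \Blk.d \mid \Blk.c \mid
  \Elim(t;\Blk.d;\vec u;\vec Q)\{\vec f\,\}\\
\Gamma &::= \cdot \mid \Gamma,x:A \mid \Gamma,x:=t:A \mid \Gamma,\Blk
\end{align*}
Here $\Blk$ is an inductive block (Section~\ref{sec:blocks}). Judgements
are well scoped: a context declares each variable at most once, and before
its uses. Bound variables are fresh, and substitution $t[x:=u]$ avoids
capture.

\subsection{Basic constructions}
The rules are in Figure~\ref{fig:basic}. The sort $s_1*s_2$ is $\Prop$ if
$s_2$ is $\Prop$. Otherwise it is the larger of $s_1$ and $s_2$, with
$\Prop$ counted as the smallest sort.

\begin{figure}[t]\small
\begin{mathpar}
\Rl{WF-ctx-empty}{ }{\WF(\cdot)}\and
\Rl{WF-ctx-hyp}{\Gamma\vdash A:s}{\WF(\Gamma,x:A)}\and
\Rl{WF-ctx-def}{\Gamma\vdash t:A}{\WF(\Gamma,x:=t:A)}\and
\Rl{Prop}{\WF(\Gamma)}{\Gamma\vdash\Prop:\Type{i}}\and
\Rl{Hierarchy}{\WF(\Gamma)\\ i<j}{\Gamma\vdash\Type{i}:\Type{j}}\and
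\Rl{Var}{\WF(\Gamma)\\ (x:A)\in\Gamma\text{ or }(x:=t:A)\in\Gamma}
  {\Gamma\vdash x:A}\and
\Rl{Let}{\Gamma,x:=t:A\vdash u:B}
  {\Gamma\vdash\letin{x:=t:A}{u}:B[x:=t]}\and
\Rl{Let-eq}{\Gamma\vdash A\simeq A':s\\ \Gamma\vdash t\simeq t':A\\
  \Gamma,x:=t:A\vdash u\simeq u':B}
  {\Gamma\vdash(\letin{x:=t:A}{u})\simeq(\letin{x:=t':A'}{u'}):B[x:=t]}\and
\Rl{Prod}{\Gamma\vdash A:s_1\\ \Gamma,x:A\vdash B:s_2}
  {\Gamma\vdash\Pi x{:}A.\,B:s_1*s_2}\and
\Rl{Prod-eq}{\Gamma\vdash A\simeq A':s_1\\ \Gamma,x:A\vdash B\simeq B':s_2}
  {\Gamma\vdash\Pi x{:}A.\,B\simeq\Pi x{:}A'.\,B':s_1*s_2}\and
\Rl{Lam}{\Gamma,x:A\vdash t:B\\ \Gamma\vdash\Pi x{:}A.\,B:s}
  {\Gamma\vdash\lambda x{:}A.\,t:\Pi x{:}A.\,B}\and
\Rl{Lam-eq}{\Gamma\vdash A\simeq A':s_1\\ \Gamma,x:A\vdash t\simeq t':B\\
  \Gamma\vdash\Pi x{:}A.\,B:s_2}
  {\Gamma\vdash\lambda x{:}A.\,t\simeq\lambda x{:}A'.\,t':\Pi x{:}A.\,B}\and
\Rl{App}{\Gamma\vdash t:\Pi x{:}A.\,B\\ \Gamma\vdash u:A}
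  {\Gamma\vdash t\,u:B[x:=u]}\and
\Rl{App-eq}{\Gamma\vdash t\simeq t':\Pi x{:}A.\,B\\ \Gamma\vdash u\simeq u':A}
  {\Gamma\vdash t\,u\simeq t'\,u':B[x:=u]}
\end{mathpar}
\caption{Contexts, sorts, definitions and functions}\label{fig:basic}
\end{figure}

\subsection{Inductive types and their eliminators}\label{sec:blocks}
A block $\Blk\equiv\mathsf{Ind}_n\{\Delta_I:=\Delta_C\}$ declares one or
more \emph{type names} $d$, which are bound in $\Delta_C$, and finitely
many \emph{constructors} $c$. Only strictly positive blocks can enter a
well-formed context, so we make their shape part of the grammar:
\[
\Delta_I(d)\equiv\Pi\vec p{:}\vec P.\,\Pi\vec y{:}\vec M_d.\,\Type{\ell(d)},
\qquad
\Delta_C(c)\equiv\Pi\vec p{:}\vec P.\,T_c,
\qquad
T_c\equiv\Pi\vec x{:}\vec U_c.\ d_c\,\vec p\,\vec v_c .
\]
The $n$ variables $\vec p$ are the \emph{parameters}. An argument
$x_j:U_j$ of $c$ is \emph{recursive} if
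\begin{equation}\label{eq:rec}
U_j\equiv\Pi\vec y{:}\vec W.\ e\,\vec q\,\vec r
\end{equation}
for a type name $e$ and $n$ terms $\vec q$, which may differ from
$\vec p$. Strict positivity says that type names occur only as the heads
$d_c$ and $e$ shown here, and that nothing depends on the variable $x_j$
of a recursive argument. We write $T^{\Blk}$ for $T$ with each type name
$d$ replaced by $\Blk.d$.

An eliminator carries $n$ parameters $\vec u$, a motive $Q_d$ for each type
name, and a case $f_c$ for each constructor. When $\Blk,\vec Q,\vec f$ are
fixed we abbreviate it to $\Elim_d(t;\vec u)$. The type $\xi_c$ of the case
$f_c$ arises from $\Delta_C(c)^{\Blk}$ by two changes. After each recursive
argument \eqref{eq:rec} we insert an argument of type
$\Pi\vec y{:}\vec W.\,Q_e\,\vec q\,\vec r\,(x_j\,\vec y)$, and we replace
the conclusion by $Q_{d_c}\,\vec p\,\vec v_c\,(\Blk.c\,\vec p\,\vec x)$.
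{\small
\begin{mathpar}
\Rl{Ind-WF}{\Gamma\vdash\Delta_I(d):s_d\text{ for all }d\\
  \Gamma,\Delta_I,\vec p:\vec P\vdash T_c:\Type{\ell(d_c)}\text{ for all }c}
  {\WF(\Gamma,\Blk)}\and
\Rl{Ind-type}{\WF(\Gamma)\\ \Blk\in\Gamma}{\Gamma\vdash\Blk.d:\Delta_I(d)}\and
\Rl{Ind-constr}{\WF(\Gamma)\\ \Blk\in\Gamma}
  {\Gamma\vdash\Blk.c:\Delta_C(c)^{\Blk}}\and
\Rl{Ind-Elim}{\WF(\Gamma)\\ \Blk\in\Gamma\\
  \Gamma\vdash t:\Blk.d\,\vec u\,\vec w\\
  \Gamma\vdash f_c:\xi_c\text{ for all }c\\
  \Gamma\vdash Q_e:\Pi\vec p{:}\vec P.\,\Pi\vec y{:}\vec M_e.\,
    \Blk.e\,\vec p\,\vec y\to s\text{ for all }e}
  {\Gamma\vdash\Elim_d(t;\vec u):Q_d\,\vec u\,\vec w\,t}
\end{mathpar}}%
In the congruence rule \textsc{Ind-Elim-eq}, the premises on
$t,\vec f,\vec Q$ become equalities at the same types, and
$\Gamma\vdash\vec u\simeq\vec u':\vec P$ is added. It equates the two
eliminators at the type $Q_d\,\vec u\,\vec w\,t$.

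\subsection{Judgemental equality}
Judgemental equality is reflexive on well-typed terms, symmetric and
transitive. It has the following computation rules.
{\small
\begin{mathpar}
\Rl{Beta}{\Gamma,x:A\vdash t:B\\ \Gamma,x:A\vdash B:s\\ \Gamma\vdash u:A}
  {\Gamma\vdash(\lambda x{:}A.\,t)\,u\simeq t[x:=u]:B[x:=u]}\and
\Rl{Eta}{\Gamma\vdash t:\Pi x{:}A.\,B}
  {\Gamma\vdash t\simeq\lambda x{:}A.\,t\,x:\Pi x{:}A.\,B}\and
\Rl{Delta}{\WF(\Gamma)\\ (x:=t:A)\in\Gamma}{\Gamma\vdash x\simeq t:A}\and
\Rl{Zeta}{\Gamma\vdash t:A\\ \Gamma,x:=t:A\vdash u:B}
  {\Gamma\vdash(\letin{x:=t:A}{u})\simeq u[x:=t]:B[x:=t]}\and
\Rl{Iota}{\text{the premises of \textsc{Ind-Elim}}\\
  t\equiv\Blk'.c\,\vec u'\,\vec t\\ \Gamma\vdash\Blk'\preceq^\dagger\Blk}
  {\Gamma\vdash\Elim_d(t;\vec u)\simeq f_c\,\vec u'\,\vec t^{\,*}:
   Q_d\,\vec u\,\vec w\,t}
\end{mathpar}}%
In \textsc{Iota}, the lists $\vec u'$ and $\vec t$ match the variables
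$\vec p$ and $\vec x$ of $c$ in $\Blk$. The list $\vec t^{\,*}$ is $\vec t$
with the term
$(\lambda\vec y{:}\vec W.\,\Elim_e(x_j\,\vec y;\vec q))
[\vec p,\vec x:=\vec u',\vec t\,]$ inserted after each recursive $t_j$.
The relation $\preceq^\dagger$ is defined next.

\subsection{Cumulativity}
The subtyping rules are in Figure~\ref{fig:cum}. The rule \textsc{Ind-leq}
derives $\Gamma\vdash\Blk\preceq^\dagger\Blk'$ for blocks
$\Blk,\Blk'\in\Gamma$ with the same $n$, type names, constructors and heads
$d_c$. Its premises, for every $c$, are
\begin{equation}\label{eq:leq}
\Gamma,\Delta_I,\vec p:\vec P\vdash\vec U_c\preceq\vec U'_c
\qquad\text{and}\qquad
\Gamma,\Delta_I,\vec p:\vec P,\vec x:\vec U_c\vdash\vec v_c\simeq\vec v'_c .
\end{equation}
Primes refer to $\Blk'$. Sequences are compared entry by entry, with the
earlier arguments in the context, and the equalities may be at any types.
The original rule also compares the types of the indices and prescribes
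the types of these equalities. Dropping those requirements can only
enlarge the calculus.

\begin{figure}[t]\small
\begin{mathpar}
\Rl{Prop-in-Type}{ }{\Gamma\vdash\Prop\preceq\Type{i}}\and
\Rl{Cum-Type}{i\le j}{\Gamma\vdash\Type{i}\preceq\Type{j}}\and
\Rl{Cum-trans}{\Gamma\vdash A\preceq B\\ \Gamma\vdash B\preceq C}
  {\Gamma\vdash A\preceq C}\and
\Rl{Eq-Cum}{\Gamma\vdash A\simeq B:s}{\Gamma\vdash A\preceq B}\and
\Rl{Cum-weaken}{\Gamma\vdash A\preceq B\\ \Gamma\vdash C:s}
  {\Gamma,x:C\vdash A\preceq B}\and
\Rl{Cum-Prod}{\Gamma\vdash A\simeq A':s\\ \Gamma,x:A\vdash B\preceq B'}
  {\Gamma\vdash\Pi x{:}A.\,B\preceq\Pi x{:}A'.\,B'}\and
\Rl{Cum}{\Gamma\vdash t:A\\ \Gamma\vdash A\preceq B}{\Gamma\vdash t:B}\and
\Rl{Cum-eq}{\Gamma\vdash t\simeq t':A\\ \Gamma\vdash A\preceq B}
  {\Gamma\vdash t\simeq t':B}\and
\Rl{C-Ind}{\Gamma\vdash\Blk\preceq^\dagger\Blk'\\ \Gamma\vdash T:s\\
  \Gamma\vdash T':s'}{\Gamma\vdash T\preceq T'}\and
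\Rl{Ind-Eq}{\Gamma\vdash T\preceq T'\\ \Gamma\vdash T'\preceq T\\
  \Gamma\vdash T:s\\ \Gamma\vdash T':s}{\Gamma\vdash T\simeq T':s}\and
\Rl{Constr-Eq-R}{\Gamma\vdash T\preceq T'\\ \Gamma\vdash\Blk.c\,\vec t:T\\
  \Gamma\vdash\Blk'.c\,\vec t:T'}
  {\Gamma\vdash\Blk.c\,\vec t\simeq\Blk'.c\,\vec t:T'}
\end{mathpar}
\caption{Subtyping, with $T\equiv\Blk.d\,\vec w$ and
$T'\equiv\Blk'.d\,\vec w$. The original rules \textsc{Cum-eq-L} and
\textsc{Cum-eq-R} follow from \textsc{Eq-Cum} and \textsc{Cum-trans}, and
\textsc{Constr-Eq-L} follows from \textsc{Constr-Eq-R} by symmetry.}
\label{fig:cum}
\end{figure}

\begin{remark}\label{rem:slips}
We have corrected some slips in the printed rules. Substitution avoids
capture, \textsc{Eq-trans} is transitivity, and blocks are nonempty. A bare
type name $d$ outside its block means $\Blk.d$. The premises
\eqref{eq:leq} mention type names, so their contexts contain $\Delta_I$.
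In \textsc{Iota}, a recursive call receives the parameters $\vec q$ of the
recursive argument, with the actual arguments substituted.
\end{remark}

\section{Set-theoretic background}
We work in ZFC and assume uncountable strongly inaccessible cardinals
$\kappa_0<\kappa_1<\cdots$. Pairs are Kuratowski pairs, and names are coded
by natural numbers.

\subsection{Von Neumann universes and hereditary size}
Let $\VV_i\eqdef V_{\kappa_i}$ and $\VV\eqdef\bigcup_i\VV_i$. Each $\VV_i$
is transitive and is closed under pairs, subsets, power sets, and unions
and products of families indexed by one of its elements. The \emph{size}
$\sz{a}$ of a set is the cardinality of its transitive closure, or
$\aleph_0$ if that is finite. We use two standard facts
\citep[Chapter~IV, \S6]{Kun80}. First, $a\in\VV_i$ if and only if
$\sz{a}<\kappa_i$. Second, for an infinite cardinal $\mu<\kappa_i$, the set
\[ H(\mu)\eqdef\{a\mid\sz{a}\le\mu\} \]
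is included in $V_{\mu^+}$ and so belongs to $\VV_i$. Note that
$\mu\in H(\mu)$.

\subsection{Trace encoding and boxes}
For $\vec a$ of length $r$ let
$(\vec a;y)\eqdef(a_1,(a_2,\dots(a_r,y)\dots))$, which is $y$ if $r=0$. Let
$g$ be a function on a set $A$ of sequences of length $r$. Following
\citet{Acz99}, we define the \emph{trace} of $g$ and \emph{application} by
\[
\Lambda g=\Lambda_{\vec a\in A}\,g(\vec a)\eqdef
  \{(\vec a;y)\mid\vec a\in A,\ y\in g(\vec a)\},
\qquad
f\cdot\vec a\eqdef\{y\mid(\vec a;y)\in f\}.
\]
Both operations are iterates of their unary versions. The rank of
$f\cdot\vec a$ is at most that of $f$.

The \emph{box} of $a$ is $\bx{a}\eqdef\{\{\emptyset\},\{\emptyset,a\}\}$.
A box is nonempty, and none of its elements is a pair, since no pair
contains $\emptyset$. We put $\El(\bx{a})\eqdef a$, and
$\El(b)\eqdef\emptyset$ if $b$ is not a box.

\begin{lemma}\label{lem:trace}
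Let $g$ and $A$ be as above, and let $\mu$ be an infinite cardinal.
\begin{enumerate}
\item If $\vec a\in A$, then $(\Lambda g)\cdot\vec a=g(\vec a)$.
\item If all values of $g$ are boxes and $\vec a\notin A$ is a sequence of
  any length, then $(\Lambda g)\cdot\vec a$ is not a box.
\item If $A$ and all values of $g$ have size at most $\mu$, then
  $\sz{\Lambda g}\le\mu$. The converse holds if no value of $g$ is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is immediate. In part 2, $(\Lambda g)\cdot\vec a$ is a set of pairs
if $\vec a$ is shorter than $r$, and is empty otherwise. In part 3,
$\Lambda g$ has at most $\mu\cdot\mu$ elements, each of size at most $\mu$.
Conversely, if no value is empty, the transitive closure of $\Lambda g$
contains the entries of every $\vec a\in A$ and the elements of every
$g(\vec a)$.
\end{proof}

\section{Set-theoretic model and consistency of pCuIC}
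A \emph{valuation} $\rho$ maps all variables into some $\VV_i$. We write
$\rho,\vec a$ for $\rho$ updated with the values $\vec a$ at the variables
being bound. Every term $t$ has a value $\sem{t}_\rho$, and the set denoted
by a type $A$ is $|A|_\rho\eqdef\El(\sem{A}_\rho)$. We omit the valuation
when it is clear.

\begin{definition}[The model]\label{def:model}
Let $\mathcal U_{\Prop}\eqdef\{\emptyset,\{\emptyset\}\}$ and
$\mathcal U_{\Type{i}}\eqdef\VV_i$. By structural recursion, put
\begin{align*}
\sem{x}_\rho&\eqdef\rho(x)&
\sem{s}_\rho&\eqdef\bx{\{\bx{S}\mid S\in\mathcal U_s\}}\\
\sem{\lambda x{:}A.\,t}_\rho&\eqdef\Lambda_{a\in|A|_\rho}\sem{t}_{\rho,a}&
\sem{\Pi x{:}A.\,B}_\rho&\eqdef
  \bx{\{\Lambda g\mid g\in\textstyle\prod_{a\in|A|_\rho}|B|_{\rho,a}\}}\\
\sem{t\,u}_\rho&\eqdef\sem{t}_\rho\cdot\sem{u}_\rho&
\sem{\letin{x:=t:A}{u}}_\rho&\eqdef\sem{u}_{\rho,\sem{t}_\rho}
\end{align*}
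Definitions~\ref{def:ind} and~\ref{def:elim} give the remaining clauses.
The set $\sem{\Gamma}$ consists of the valuations with
$\rho(x)\in|A|_\rho$ for each assumption $x:A$ of $\Gamma$, and
$\rho(x)=\sem{t}_\rho$ for each definition $x:=t:A$ of $\Gamma$.
\end{definition}

If $\rho$ takes values in $\VV_i$ and $i$ exceeds all levels in $t$, then
no clause leads out of $\VV_i$. Thus the recursion defines a set-sized
function with values in $\VV$. We say that $\Gamma\vdash t:A$,
$\Gamma\vdash t\simeq t':A$ or $\Gamma\vdash A\preceq B$ \emph{holds} if,
for all $\rho\in\sem{\Gamma}$, we have respectively $\sem{t}\in|A|$,
$\sem{t}=\sem{t'}\in|A|$ or $|A|\subseteq|B|$.

For a telescope $\vec x:\vec A$, let $|\vec A|_\rho$ be the set of $\vec a$
with $a_j\in|A_j|_{\rho,a_1,\dots,a_{j-1}}$ for all $j$. Iterating the
clauses gives
\begin{equation}\label{eq:tel}
\sem{\lambda\vec x{:}\vec A.\,t}_\rho
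  =\Lambda_{\vec a\in|\vec A|_\rho}\sem{t}_{\rho,\vec a},
\qquad
|\Pi\vec x{:}\vec A.\,B|_\rho
  =\{\Lambda g\mid g\in\textstyle\prod_{\vec a\in|\vec A|_\rho}
    |B|_{\rho,\vec a}\}.
\end{equation}

\begin{lemma}[Substitutivity]\label{lem:subst}
The value $\sem{t}_\rho$ depends only on the values of $\rho$ at the free
variables of $t$, and
$\sem{t[\vec x:=\vec u]}_\rho=\sem{t}_{\rho,\sem{\vec u}_\rho}$.
\end{lemma}
\begin{proof}
Both claims are clear for variables. Every other clause, including those
given below, uses $\rho$ only to evaluate proper subterms, after updating
$\rho$ at bound variables. So the first claim follows by structural
induction. The second follows likewise, since by the first these updates do
not change $\sem{\vec u}$.
\end{proof}

We use \eqref{eq:tel} and Lemma~\ref{lem:subst} freely from now on.

\subsection{Modeling inductive types}
Fix a block $\Blk$ and a valuation $\rho$. An \emph{instance} is a sequence
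$\iota=(d,\vec a,\vec z)$ with $(\vec a,\vec z)\in|\vec P,\vec M_d|_\rho$.
Its level is $\ell(\iota)\eqdef\ell(d)$, and $J$ is the set of instances. A
\emph{family} is a function $X$ on $J$ with
$X(\iota)\in\VV_{\ell(\iota)}$. We put $X(\iota)\eqdef\emptyset$ for
$\iota\notin J$, and compare families pointwise. Let $\rho X$ be $\rho$
with each type name $d$ sent to
\[
\Lambda_{(\vec a,\vec z)\in|\vec P,\vec M_d|_\rho}\,\bx{X(d,\vec a,\vec z)}
\ \in\ |\Delta_I(d)|_\rho .
\]
When $d$ has this value, Lemma~\ref{lem:trace} gives, for any terms
$\vec w$,
\begin{equation}\label{eq:name}
|d\,\vec w|=X(d,\sem{\vec w}),
\qquad
\sem{d\,\vec w}\text{ is a box}\iff(d,\sem{\vec w})\in J .
\end{equation}

Give values $\vec a,\vec m$ to the variables $\vec p,\vec x$ of a
constructor $c$. Their \emph{target} is $(d_c,\vec a,\sem{\vec v_c})$. A
recursive argument \eqref{eq:rec} has a set of \emph{branches}
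$B_j\eqdef|\vec W|$. Each branch $\vec b$ has a \emph{source}
$\iota_{j,\vec b}\eqdef(e,\sem{\vec q},\sem{\vec r})$, evaluated with
$\vec b$ for $\vec y$. Under $\rho X$,
\begin{equation}\label{eq:pos}
|U_j|=\{\Lambda g\mid
  g\in\textstyle\prod_{\vec b\in B_j}X(\iota_{j,\vec b})\}.
\end{equation}
By strict positivity, \emph{the target, the branches, the sources and the
non-recursive $|U_j|$ depend neither on $X$ nor on the recursive entries of
$\vec m$.}

\begin{definition}[Inductive types and constructors]\label{def:ind}
Write $\con{c}{\vec m}\eqdef\bx{(c,\vec m)}$. For a family $X$ and
$\iota\in J$, let
\[
F(X)(\iota)\eqdef\{\con{c}{\vec m}\mid
  c\text{ is a constructor and }
  (\vec a,\vec m)\in|\vec P,\vec U_c|_{\rho X}\text{ has target }\iota\}.
\]
Call $X$ \emph{closed} if $F(X)\subseteq X$. Let $I$ be the intersection of
the closed families, or the everywhere empty family if there are none. Put
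\[
\sem{\Blk.d}_\rho\eqdef(\rho I)(d),
\qquad
\sem{\Blk.c}_\rho\eqdef
  \Lambda_{(\vec a,\vec m)\in|\vec P,\vec U_c|_{\rho I}}\,\con{c}{\vec m}.
\]
\end{definition}

Thus $\sem{T^{\Blk}}_\rho=\sem{T}_{\rho I}$, and \eqref{eq:name} applies to
$\Blk.d\,\vec w$ with $X=I$.

\begin{lemma}\label{lem:fix}
We always have $I\subseteq F(I)$. If a closed family exists, then $I=F(I)$.
\end{lemma}
\begin{proof}
If no family is closed, $I$ is empty. Otherwise we use the Knaster--Tarski
argument. By \eqref{eq:pos}, $F$ is monotone. So
$F(I)\subseteq F(X)\subseteq X$ for every closed $X$, whence
$F(I)\subseteq I$. Then $F(I)$ is a family, and it is closed by
monotonicity. Hence $I\subseteq F(I)$.
\end{proof}

The next definition records what the premises of \textsc{Ind-WF} will
provide.

\begin{definition}\label{def:adm}
The block $\Blk$ is \emph{admissible} at $\rho$ if, for every family $X$,
constructor $c$ and $\vec a\in|\vec P|_\rho$, the following are true under
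the valuation $\rho X,\vec a$:
\begin{enumerate}
\item[(A1)] $|T_c|\in\VV_{\ell(d_c)}$;
\item[(A2)] for every $\vec m\in|\vec U_c|$, the target lies in $J$;
\item[(A3)] for every recursive $U_j$ and every
  $(m_1,\dots,m_{j-1})\in|U_1,\dots,U_{j-1}|$, all sources
  $\iota_{j,\vec b}$ lie in $J$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:closed}
If $\Blk$ is admissible at $\rho$, then a closed family exists. Hence
$I=F(I)$.
\end{lemma}
\begin{proof}
A \emph{bound} $\mu$ assigns to each $\iota\in J$ an infinite cardinal
$\mu(\iota)<\kappa_{\ell(\iota)}$. It determines the family
$H_\mu(\iota)\eqdef H(\mu(\iota))$. We look for a closed family of this
form.

First, $F(H_\mu)$ is a family. Indeed, fix $c$ and $\vec a\in|\vec P|$, and
work under $\rho H_\mu,\vec a$. By (A2), the trace of the constant function
$\{\emptyset\}$ on $|\vec U_c|$ belongs to $|T_c|$. By (A1) and
Lemma~\ref{lem:trace}(3), $|\vec U_c|\in\VV_{\ell(d_c)}$. This suffices,
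because an instance determines $\vec a$ and there are finitely many
constructors.

Since each $\kappa_i$ has uncountable cofinality, we obtain bounds
\[
\mu_0(\iota)\eqdef\aleph_0,
\qquad
\mu_{k+1}(\iota)\eqdef\sz{F(H_{\mu_k})(\iota)},
\qquad
\mu(\iota)\eqdef\sup_{k<\omega}\mu_k(\iota).
\]
We claim that $H_\mu$ is closed. Let
$\con{c}{\vec m}\in F(H_\mu)(\iota)$. Its sources lie in $J$, by
\eqref{eq:pos}. Fix $k$, and replace each recursive entry $m_j$ by
\[ \Lambda_{\vec b\in B_j}\,\mu_k(\iota_{j,\vec b}). \]
This leaves the target, branches and sources unchanged. So the result
belongs to $F(H_{\mu_k})(\iota)$, and its size is at most
$\mu_{k+1}(\iota)\le\mu(\iota)$. Hence the non-recursive $m_j$ have size at
most $\mu(\iota)$. For recursive $j$, Lemma~\ref{lem:trace}(3) gives
\[
\sz{B_j}\le\mu(\iota)
\qquad\text{and}\qquad
\mu_k(\iota_{j,\vec b})\le\mu(\iota)\ \text{ for all }\vec b\in B_j .
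\]
As $k$ was arbitrary, $\mu(\iota_{j,\vec b})\le\mu(\iota)$. The original
$m_j$ is therefore the trace of a function on $B_j$ whose values have size
at most $\mu(\iota)$, and $\sz{m_j}\le\mu(\iota)$ by
Lemma~\ref{lem:trace}(3). Thus $\con{c}{\vec m}\in H_\mu(\iota)$.
\end{proof}

\begin{lemma}\label{lem:cumul}
Let $\Blk$ and $\Blk'$ be admissible at $\rho$, with the same $n$, type
names and constructors. Suppose that for every family $X$ of $\Blk$, each
$(\vec a,\vec m)\in|\vec P,\vec U_c|_{\rho X}$ satisfies
$\vec m\in|\vec U'_c|_{\rho X,\vec a}$ and has the same target in both
blocks. Then $I(\iota)\subseteq I'(\iota)$ for all $\iota\in J'$.
\end{lemma}
\begin{proof}
Let $X(\iota)$ be $I(\iota)\cap I'(\iota)$ if $\iota\in J'$, and
$I(\iota)$ otherwise. By minimality of $I$, it suffices to show that $X$ is
closed. Let $\con{c}{\vec m}\in F(X)(\iota)$, with parameters $\vec a$. It
lies in $F(I)(\iota)=I(\iota)$, so we may assume $\iota\in J'$. Then
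$\vec a\in|\vec P'|$, and $\vec m\in|\vec U'_c|_{\rho X,\vec a}$ by
hypothesis.

We check from left to right that
$\vec m\in|\vec U'_c|_{\rho I',\vec a}$. A non-recursive $U'_j$ denotes the
same set under both valuations. The sources of a recursive $U'_j$ lie in
$J'$, by (A3) for $\Blk'$ and the entries already checked. On $J'$ we have
$X\subseteq I'$, so \eqref{eq:pos} settles this entry too. Hence
$\con{c}{\vec m}\in F'(I')(\iota)=I'(\iota)$.
\end{proof}

\subsection{Modeling eliminators}
\begin{definition}[Eliminators]\label{def:elim}
Fix $\Blk,\vec Q,\vec f$ and $\rho$. We define $E(\vec a,\tau)$ by
recursion on the rank of $\tau\in\VV$, for all $\vec a\in\VV^n$ at once.
If $\tau=\con{c}{\vec m}$, where $c$ is a constructor of $\Blk$ and
$\vec m$ has the length of $\vec U_c$, then
\[ E(\vec a,\tau)\eqdef\sem{f_c}_\rho\cdot\vec a\cdot\vec m^{*}. \]
Here $\vec m^*$ is $\vec m$ with
$h_j\eqdef\Lambda_{\vec b\in B_j}E(\sem{\vec q},\,m_j\cdot\vec b)$ inserted
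after each recursive $m_j$, and $\vec q$ is evaluated under
$\rho,\vec a,\vec m,\vec b$. For all other $\tau$, put
$E(\vec a,\tau)\eqdef\emptyset$. Finally,
\[ \sem{\Elim_d(t;\vec u)}_\rho\eqdef E(\sem{\vec u}_\rho,\sem{t}_\rho). \]
\end{definition}

The recursion is well founded because
$\operatorname{rank}(m_j\cdot\vec b)\le\operatorname{rank}(m_j)
<\operatorname{rank}(\tau)$.

\begin{lemma}\label{lem:elim}
\leavevmode
\begin{enumerate}
\item If $\sem{f_c}\in|\xi_c|$ for all $c$ and
  $\tau\in I(d,\vec a,\vec z)$, then
  $E(\vec a,\tau)\in\El(\sem{Q_d}\cdot\vec a\cdot\vec z\cdot\tau)$.
\item In the notation of \textsc{Iota}, if
  $\sem{t}=\con{c}{\sem{\vec t\,}}$ and $\sem{\vec u}=\sem{\vec u'}$, then
  $\sem{\Elim_d(t;\vec u)}=\sem{f_c\,\vec u'\,\vec t^{\,*}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1 we use induction on the rank of $\tau$. By
Lemma~\ref{lem:fix}, $\tau=\con{c}{\vec m}$, where
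$(\vec a,\vec m)\in|\vec P,\vec U_c|_{\rho I}$ has target
$(d,\vec a,\vec z)$. For recursive $j$ we have
$m_j\cdot\vec b\in I(\iota_{j,\vec b})$, so the induction hypothesis gives
$h_j\in|\Pi\vec y{:}\vec W.\,Q_e\,\vec q\,\vec r\,(x_j\,\vec y)|$. Thus
$(\vec a,\vec m^*)$ belongs to the telescope of $\xi_c$, and
$E(\vec a,\tau)\in|Q_d\,\vec p\,\vec v_c\,(\Blk.c\,\vec p\,\vec x)|$. This
is the required set, as $\sem{\Blk.c}\cdot\vec a\cdot\vec m=\tau$.

Part 2 is the defining equation of $E$, since the term inserted after
$t_j$ has the value $h_j$.
\end{proof}

\subsection{The parameters in \textsc{Iota}}\label{sec:params}
Lemma~\ref{lem:elim}(2) assumes $\sem{\vec u}=\sem{\vec u'}$. This is
trivial if \textsc{Iota} is read with $\vec u\equiv\vec u'$. In general it
does not follow from the mere fact that the premises hold. For example, the
value of $\mathit{nil}\,A$ belongs to the set denoted by
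$\mathit{list}\,B$ for unrelated types $A$ and $B$, both here and in the
model of \citet{TS17}. So we have to use the derivation of the premise.

\begin{lemma}\label{lem:params}
Let $\Blk'$ have $n$ parameters, and let $\vec u,\vec u'$ have length $n$.
Suppose that $\Gamma\vdash\Blk'.c\,\vec u'\,\vec t:\Blk.d\,\vec u\,\vec w$
has a derivation in which every typing, equality and subtyping judgement
holds. Then $\sem{\vec u}_\rho=\sem{\vec u'}_\rho$ for all
$\rho\in\sem{\Gamma}$.
\end{lemma}
\begin{proof}
We annotate values so that an inductive type remembers its arguments, and
show that conversion and subtyping preserve the annotations.

\emph{Annotations.}
Let $\Obs$ be the power set of $\VV$, ordered by inclusion. For complete
lattices $L,L'$, let $[L\to L']$ be the complete lattice of continuous
maps, that is, of maps preserving directed joins. If $a\cdot\vec b$ is a
box, the entries of $\vec b$ have smaller rank than $a$. So we may define
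\[
L(a)\eqdef\prod_{\vec b\,:\ a\cdot\vec b\text{ is a box}}
  [L(b_1)\times\dots\times L(b_r)\to\Obs]\quad(a\in\VV),
\qquad
K\eqdef\prod_{a\in\VV}[L(a)\to\Obs].
\]
Each of these lattices is a continuous retract of $\Obs$, as in the graph
model \citep{Sco76}. Indeed, products and function spaces preserve
retracts. For $S\subseteq\VV$, the lattice $\Obs^S$ is the power set of
$S\times\VV\subseteq\VV$. A map $g\in[\Obs\to\Obs]$ is recovered
continuously from $\{(Y,y)\mid Y\subseteq\VV\text{ finite},\ y\in g(Y)\}$.
Choose continuous maps $\enc_a:L(a)\to\Obs$ and $\enc_K:K\to\Obs$ with
continuous left inverses $\dec_a$ and $\dec_K$.

An \emph{annotated value over $a$} is a pair $\alpha=(a,\delta)$ with
$\delta\in L(a)$. For $\vec\beta$ over $\vec b$, let
$\alpha(\vec\beta)\in\Obs$ be the component $\delta_{\vec b}$ applied to
the annotations of $\vec\beta$, or $\emptyset$ if $a\cdot\vec b$ is not a
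box. Application and trace lift to annotated values by
\[
(\alpha\cdot\beta)(\vec\gamma)\eqdef\alpha(\beta,\vec\gamma),
\qquad
(\Lambda G)(\beta,\vec\gamma)\eqdef G(\beta)(\vec\gamma).
\]
Here $g$ is a function on a set $A$, and for each $b\in A$ the map $G$
sends annotated values over $b$ continuously to annotated values over
$g(b)$. The second equation determines an annotated value over
$\Lambda g$, because $(\Lambda g)\cdot\vec b$ can be a box only if
$\vec b$ starts with an element of $A$. It follows that
\begin{equation}\label{eq:betaeta}
(\Lambda G)\cdot\beta=G(\beta),
\qquad
\Lambda(\beta\mapsto\alpha\cdot\beta)=\alpha
\ \text{ for every $\alpha$ over $\Lambda g$},
\end{equation}
where $\beta$ ranges over annotated values over elements of $A$. Finally,
a sequence of annotated values $\alpha_j=(a_j,\delta_j)$ is determined by
the nonempty set
\[
\code(\vec\alpha)\eqdef\{(0,\vec a)\}\cup
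  \{(j,y)\mid j\ge1,\ y\in\enc_{a_j}(\delta_j)\}\ \in\ \Obs .
\]

\emph{Interpretation.}
Let $\eta$ assign to each variable $x$ an annotated value over $\rho(x)$.
We define $\ann{t}_\eta$ over $\sem{t}_\rho$, and write $o(t)_\eta$ for
$\ann{t}_\eta()$, its result on the empty sequence. If $\sem{t}_\rho$ is a
box, then $o(t)_\eta$ is the whole annotation.
\begin{itemize}
\item Variables, abstractions, applications and local definitions are
  interpreted as in Definition~\ref{def:model}, with the lifted
  operations.
\item Put $o(s)\eqdef\emptyset$ and $o(\Pi x{:}A.\,B)_\eta\eqdef\enc_K(k)$.
  Here $k(\alpha)$ is $o(B)_{\eta,\alpha}$ if $\alpha$ lies over an element
  of $|A|$, and $\emptyset$ otherwise.
\item Both $\ann{\Blk.d}(\vec\alpha)$ and $\ann{\Blk.c}(\vec\alpha)$ are
  $\code(\vec\alpha)$ whenever the underlying application is a box.
\item Eliminators are interpreted by the recursion of
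  Definition~\ref{def:elim}, with the lifted operations. If
  $\con{c}{\vec m}$ has annotation $Y\in\Obs$ and the block has $n$
  parameters, then $m_j$ receives the annotation
  $\dec_{m_j}\{y\mid(n+j,y)\in Y\}$.
\end{itemize}
For fixed $\rho$, each clause is built from continuous maps by tupling,
composition, evaluation and currying. So it is continuous in the
annotations, as the lifted trace requires. Lemma~\ref{lem:subst} holds for
$\ann{-}$ with the same proof. Writing
$Y\star\alpha\eqdef\dec_K(Y)(\alpha)$, we have
\begin{equation}\label{eq:star}
o(\Pi x{:}A.\,B)_\eta\star\alpha=o(B)_{\eta,\alpha}
\quad\text{for $\alpha$ over an element of }|A| .
\end{equation}

\emph{Invariance.}
Say that $\eta$ \emph{fits} $\Gamma$ if it lies over a member of
$\sem{\Gamma}$ and $\eta(x)=\ann{t}_\eta$ for each definition $x:=t:A$ of
$\Gamma$. Every $\rho\in\sem{\Gamma}$ lifts to such an $\eta$: annotate the
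other variables arbitrarily, and then the defined ones from left to right.
We prove the following claims by simultaneous induction on derivations
whose judgements all hold, for every $\eta$ that fits the context of the
conclusion.
\begin{enumerate}
\item[(a)] If the conclusion is $\Gamma\vdash t\simeq t':A$, then
  $\ann{t}=\ann{t'}$.
\item[(b)] If it is $\Gamma\vdash A\preceq B$, then $o(A)=o(B)$.
\item[(c)] If it is $\Gamma\vdash\Blk'.c\,t_1\cdots t_r:T$, then
  $o(T)=o(\Delta'_C(c)^{\Blk'})\star\ann{t_1}\star\dots\star\ann{t_r}$.
\item[(d)] If it has the form stated in the lemma, then
  $\ann{\vec u}=\ann{\vec u'}$.
\end{enumerate}

In (c), the last rule is \textsc{Ind-constr}, \textsc{App} or
\textsc{Cum}. The first case is trivial, the second follows from
\eqref{eq:star} and substitutivity, and the third follows from (b).

Claim (d) follows from (c) for the same derivation. Since the conclusion
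holds, the term and its type both evaluate to boxes. So the left side of
(c) is $\code(\ann{\vec u},\ann{\vec w})$. By Lemma~\ref{lem:trace}(2),
$\sem{\vec u',\vec t\,}$ belongs to the telescope of
$\Delta'_C(c)^{\Blk'}$. By \eqref{eq:star}, the right side of (c) is then
$o(\Blk'.d'_c\,\vec p\,\vec v'_c)$, evaluated with
$\ann{\vec u'},\ann{\vec t\,}$ for $\vec p,\vec x$. This is either empty or
the code of a sequence starting with $\ann{\vec u'}$. Codes are nonempty
and determine their sequences, so $\ann{\vec u}=\ann{\vec u'}$.

In (b), all sorts have the same annotation. The annotation of
$\Pi x{:}A.\,B$ depends only on $|A|$ and the sets $o(B)_{\eta,\alpha}$,
which settles \textsc{Cum-Prod}. In \textsc{C-Ind} both sides are boxes,
by the typing premises, and both have annotation $\code(\ann{\vec w})$. The
other rules follow directly from the induction hypotheses.

In (a), the underlying values agree by assumption. The equivalence rules,
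the congruence rules and \textsc{Cum-eq} follow from the induction
hypotheses. The rules \textsc{Beta}, \textsc{Eta} and \textsc{Zeta} follow
from \eqref{eq:betaeta} and substitutivity, and \textsc{Delta} holds
because $\eta$ fits. In \textsc{Ind-Eq} and \textsc{Constr-Eq-R} both sides
are boxes, annotated by the code of the same arguments. In \textsc{Iota},
claim (d) for the premise gives $\ann{\vec u}=\ann{\vec u'}$. The
eliminated term is a box, so it has value $\con{c}{\sem{\vec t\,}}$ and
annotation $\code(\ann{\vec u'},\ann{\vec t\,})$. From these the eliminator
recovers $\ann{\vec t\,}$. Its defining equation is then the required
equality, as in Lemma~\ref{lem:elim}(2).

The lemma follows from (d) by forgetting the annotations.
\end{proof}

\subsection{Proof of soundness}
Call $\Gamma$ \emph{valid} if, at every $\rho\in\sem{\Gamma}$, each block
of $\Gamma$ is admissible and each definition $x:=t:A$ of $\Gamma$
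satisfies $\sem{t}_\rho\in|A|_\rho$. Validity takes the place of the
assertion in \citet{TS17} that $\sem{\Gamma}$ is defined. Their assertions
that the values of terms are defined are automatic here.

\begin{theorem}[Soundness of the model]\label{thm:sound}
Assume ZFC with inaccessible cardinals $\kappa_0<\kappa_1<\cdots$. The
following statements are true of the calculus of Section~2.
\begin{enumerate}
\item If $\WF(\Gamma)$, then $\Gamma$ is valid.
\item If $\Gamma\vdash t:A$, then $\Gamma$ is valid and
  $\sem{t}_\rho\in|A|_\rho$ for all $\rho\in\sem{\Gamma}$.
\item If $\Gamma\vdash t\simeq t':A$, then
  $\sem{t}_\rho=\sem{t'}_\rho\in|A|_\rho$ for all $\rho\in\sem{\Gamma}$.
\item If $\Gamma\vdash A\preceq B$, then $|A|_\rho\subseteq|B|_\rho$ for
  all $\rho\in\sem{\Gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on derivations, assuming the theorem for all proper
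subderivations. Extending a context can only shrink its set of valuations.
Conversely, if $\rho\in\sem{\Gamma}$, then $(\rho,a)\in\sem{\Gamma,x:A}$
for $a\in|A|$, and $(\rho,\sem{t})\in\sem{\Gamma,x:=t:A}$. In particular,
if $\Gamma,x:=t:A$ is valid, then so is $\Gamma$. This proves the validity
claim of part 2 for \textsc{Let}. Every other typing rule has a premise
that gives it directly. Now fix $\rho\in\sem{\Gamma}$.
\begin{itemize}
\item The three \textsc{WF-ctx} rules, \textsc{Var} and \textsc{Delta}
  follow from the definitions of $\sem{\Gamma}$ and validity. The
  equivalence rules, \textsc{Cum-trans}, \textsc{Eq-Cum},
  \textsc{Cum-weaken}, \textsc{Cum} and \textsc{Cum-eq} are properties of
  $=$, $\in$ and $\subseteq$.

\item \textsc{Prop}, \textsc{Hierarchy}, \textsc{Prop-in-Type},
  \textsc{Cum-Type}: we have $|\Prop|\in\VV_0$ and
  $|\Type{i}|\in\VV_{i+1}$, and the sets $\mathcal U_s$ increase with $s$.

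\item \textsc{Prod}: if $s_2$ is $\Prop$, every function in the product is
  constantly $\emptyset$ and has trace $\emptyset$. So
  $|\Pi x{:}A.\,B|\subseteq\{\emptyset\}$. Otherwise we use the closure
  properties of $\VV_i$.

\item \textsc{Lam}, \textsc{App}, \textsc{Beta}, \textsc{Eta},
  \textsc{Cum-Prod}: the elements of $|\Pi x{:}A.\,B|$ are exactly the
  traces $\Lambda g$ with $g(a)\in|B|_{\rho,a}$ for $a\in|A|$, and
  $(\Lambda g)\cdot a=g(a)$. With substitutivity this gives all five
  rules.

\item \textsc{Let}, \textsc{Zeta}: apply the induction hypothesis at
  $\rho,\sem{t}$, and then substitutivity.

\item \textsc{Ind-WF}: $\Gamma$ is valid by the first premise. For every
  family $X$ and $\vec a\in|\vec P|$ we have
  $(\rho X,\vec a)\in\sem{\Gamma,\Delta_I,\vec p:\vec P}$, so the second
  premise gives (A1). A derivation that types a product ends with
  \textsc{Prod}, possibly followed by uses of \textsc{Cum}. Hence the
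  conclusion $d_c\,\vec p\,\vec v_c$ and each recursive occurrence
  $e\,\vec q\,\vec r$ are typed by a sort in some subderivation, under the
  binders that enclose them. By the induction hypothesis their values are
  boxes. Now \eqref{eq:name} gives (A2) and (A3).

\item \textsc{Ind-type}: $I$ is a family.

\item \textsc{Ind-constr}: the block is admissible, since $\Gamma$ is
  valid. Let $(\vec a,\vec m)\in|\vec P,\vec U_c|_{\rho I}$ have target
  $\iota$. By (A2) and Lemma~\ref{lem:closed},
  $\con{c}{\vec m}\in F(I)(\iota)=I(\iota)=|\Blk.d_c\,\vec p\,\vec v_c|$.

\item \textsc{Ind-Elim}: since $\sem{t}\in I(d,\sem{\vec u},\sem{\vec w})$,
  this is Lemma~\ref{lem:elim}(1).

\item \textsc{Let-eq}, \textsc{Prod-eq}, \textsc{Lam-eq}, \textsc{App-eq},
  \textsc{Ind-Elim-eq}: both values are computed by the same clause from
  equal data. Membership follows as for the corresponding typing rule.

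\item \textsc{Iota}: the left side belongs to the stated type, as for
  \textsc{Ind-Elim}. The value of $\Blk'.c\,\vec u'\,\vec t$ lies in some
  $I(\iota)$, so it is a box. By Lemma~\ref{lem:trace} it equals
  $\con{c}{\sem{\vec t\,}}$. The induction hypothesis lets us apply
  Lemma~\ref{lem:params}, which gives $\sem{\vec u}=\sem{\vec u'}$. We
  conclude by Lemma~\ref{lem:elim}(2).

\item \textsc{C-Ind}: by the typing premises, both blocks are admissible
  and $(d,\sem{\vec w})\in J'$. The premises \eqref{eq:leq} hold by
  induction. Taken at the valuations $\rho X,\vec a,\vec m$, they are the
  hypothesis of Lemma~\ref{lem:cumul}, which gives $|T|\subseteq|T'|$.

\item \textsc{Ind-Eq}: $\sem{T}$ and $\sem{T'}$ are boxes with the same
  contents.

\item \textsc{Constr-Eq-R}: both values lie in
  $|T'|=I'(d,\sem{\vec w})$, so both are boxes. By Lemma~\ref{lem:trace},
  each has the form $\con{c}{\vec m}$ for a final segment $\vec m$ of
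  $\sem{\vec t\,}$. By Lemma~\ref{lem:fix}, both segments have the length
  of $\vec U'_c$, so they coincide.\qedhere
\end{itemize}
\end{proof}

Inductive types are available only through the context, so we state
consistency for contexts that may contain blocks.

\begin{corollary}[Consistency of pCuIC]\label{cor:cons}
Under the assumption of Theorem~\ref{thm:sound}, let $\Gamma$ be a context
with $\sem{\Gamma}\neq\emptyset$. This includes the empty context and every
context made of blocks and definitions. Then there are no sort $s$ and term
$t$ with $\Gamma\vdash t:\Pi x{:}s.\,x$.
\end{corollary}
\begin{proof}
Since $\bx{\emptyset}\in|s|$, the set $|\Pi x{:}s.\,x|$ is empty, and
Theorem~\ref{thm:sound} applies. A context without assumptions has a
valuation, obtained by evaluating its definitions from left to right.
\end{proof}

\subsection{The model and axioms of type theory}
The set $|A\to\Prop|$ contains the characteristic function of every subset
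of $|A|$. Hence the Leibniz equality of two elements of $|A|$ is inhabited
exactly when they are the same set. Every proof has value $\emptyset$, a
proposition is determined by whether it is inhabited, and a trace on $|A|$
is determined by its applications. So proof irrelevance, propositional
extensionality and functional extensionality are true in the model, as in
those of \citet{LW11} and \citet{TS17}. So is uniqueness of identity proofs
for an inductive equality in $\Type{i}$, whose only possible element is
$\con{\mathit{refl}}{}$. Corollary~\ref{cor:cons} therefore also applies to
contexts whose only assumptions are these axioms.

\begin{thebibliography}{99}

\bibitem[Aczel(1999)]{Acz99}
P.~Aczel. On relating type theories and set theories. In \emph{TYPES 1998},
LNCS 1657, pages 1--18. Springer, 1999.

\bibitem[Barras(2010)]{Bar10}
B.~Barras. Sets in Coq, Coq in sets. \emph{Journal of Formalized
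Reasoning}, 3(1):29--48, 2010.

\bibitem[Barras(2012)]{Bar12}
B.~Barras. \emph{Semantical Investigations in Intuitionistic Set Theory and
Type Theories with Inductive Families}. Habilitation thesis and
accompanying Coq development, Universit\'e Paris Diderot, 2012.

\bibitem[Carneiro et~al.(2026)]{CCF26}
M.~Carneiro, T.~Coquand, A.~Frabetti Mathieu, M.~Lennon-Bertrand,
P.-A.~Melli\`es, and S.~Weirich. Definitional inversion, without
normalisation. arXiv:2607.13662, 2026.

\bibitem[Coquand and Huber(2019)]{CH19}
T.~Coquand and S.~Huber. An adequacy theorem for dependent type theory.
\emph{Theory of Computing Systems}, 63:647--665, 2019.

\bibitem[Dybjer(1991)]{Dyb91}
P.~Dybjer. Inductive sets and families in Martin-L\"of's type theory and
their set-theoretic semantics. In \emph{Logical Frameworks}, pages
280--306. Cambridge University Press, 1991.

\bibitem[Kunen(1980)]{Kun80}
K.~Kunen. \emph{Set Theory: An Introduction to Independence Proofs}.
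North-Holland, 1980.

\bibitem[Lee and Werner(2011)]{LW11}
G.~Lee and B.~Werner. Proof-irrelevant model of CC with predicative
induction and judgmental equality. \emph{Logical Methods in Computer
Science}, 7(4), 2011. arXiv:1111.0123.

\bibitem[Scott(1976)]{Sco76}
D.~Scott. Data types as lattices. \emph{SIAM Journal on Computing},
5(3):522--587, 1976.

\bibitem[Sterbac and Sterling(2027)]{SS27}
R.~Sterbac and J.~Sterling. Fuss-free cumulative universes: theory and
practice. \emph{Proc.\ ACM Program.\ Lang.}, 11(POPL), Article 80, 2027.
arXiv:2607.11329.

\bibitem[Timany and Jacobs(2015)]{TJ15}
A.~Timany and B.~Jacobs. First steps towards cumulative inductive types in
CIC. In \emph{ICTAC 2015}, LNCS 9399. Springer, 2015.

\bibitem[Timany and Sozeau(2017)]{TS17}
A.~Timany and M.~Sozeau. Consistency of the predicative calculus of
cumulative inductive constructions (pCuIC). arXiv:1710.03912, 2017. We
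refer to the version dated May 11, 2018.

\bibitem[Timany and Sozeau(2018)]{TS18}
A.~Timany and M.~Sozeau. Cumulative inductive types in Coq. In \emph{FSCD
2018}, LIPIcs 108, pages 29:1--29:16, 2018.

\bibitem[Werner(1997)]{Wer97}
B.~Werner. Sets in types, types in sets. In \emph{TACS 1997}, LNCS 1281,
pages 530--546. Springer, 1997.

\end{thebibliography}

\end{document}
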